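# The Exact Local Minimax Constant for Differentially Private Confidence Limits on the Maximum of Many Exponential-Family Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how close an $\varepsilon$-differentially private lower confidence limit can get to the largest of $k$ parameters. Each of $k$ subgroups supplies $n$ observations from a fixed finite-dimensional exponential family with a compact convex parameter set, and each has its own nuisance parameters. Let $k\to\infty$, $\log k=o(n)$ and $n\varepsilon\to\infty$, and suppose that the parameters of the nearly best subgroups approach one interior point. At level $1-\alpha$, the minimax $(1-\nu)$-quantile of the distance from the limit to the maximum is then asymptotic to
$$\min_\psi\Big\{\sqrt{\tfrac{2\log k}{n}}\;\mathrm{sd}(\psi)+\tfrac{\log(1/(4\alpha\nu))}{n\varepsilon}\,(\sup\psi-\inf\psi)\Big\},$$
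where $\alpha<1/2$ and $\nu\le1/2$ are fixed and $\psi$ ranges over the influence functions at that point. The limit that attains this value is private and valid in finite samples, under any dependence between subgroups. We evaluate the constant for Gaussian means and Gaussian regression. We also show that privatizing the subgroups separately, and correcting selection bias afterwards, can lose a factor of order $\log k$.

## 1 Introduction

A lower confidence limit for the best subgroup effect tells us how much benefit a study has established for at least one group. Such a limit must sit well below the largest estimate, because the largest of many estimates is biased upward. If the data are confidential, it must also allow for the noise that protects them.

Fu, Xiang and Guo (2023) treat both difficulties for exponential families. They add Laplace noise to the sufficient statistics and run a bias-corrected parametric bootstrap. They also describe cases in which privacy budget can be withheld from nuisance parameters. They call their limit efficient because its coverage tends to the nominal level for a fixed number of parameters. This leaves open how short a valid private limit can be.

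In this paper, we ask exactly how selection bias and privacy combine in the length of the best limit. We answer this in a local asymptotic minimax sense, for a growing number of subgroups from a fixed exponential family. Selection bias is charged to the standard deviation of an influence function, and privacy is charged to its range. The best limit minimizes the sum of the two charges.

An exact answer is possible because of selection itself. With many subgroups, the sampling fluctuation of the best one is negligible next to the correction for selection bias. To first order, only the privacy noise remains random.

### 1.1 Related Literature

**Confidence Limits for Extrema.** Fu et al. (2023) combine the bias correction of Guo and He (2021) with the private bootstrap of Ferrando, Wang and Sheldon (2022). For public data, Zrnic and Fithian (2024) give intervals that adapt to the number of close competitors. The worst-case cost $\sqrt{2\log k/n}$ of selection, and the mixture argument behind it, are classical (Ingster and Suslina, 2003).

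**Optimal Private Inference.** Smith (2011) shows that privacy can be asymptotically free in fixed dimension. Awan and Slavković (2018) find exactly optimal private tests for binary data. Karwa and Vadhan (2018), Canonne et al. (2019) and McMillan, Smith and Ullman (2022) treat Gaussian intervals, simple hypotheses and one-parameter exponential families, with optimality up to constant or logarithmic factors. Chen, Pasupathy and Awan (2026) give near-optimal tests under monotone likelihood ratios, and Hung (2026) gives minimax rates for sparse detection. For Bernoulli bandits, Azize et al. (2025) and Jourdan and Azize (2025) use a sum of Kullback–Leibler divergence and total variation. Asi, Duchi and Talwar (2025) and Brown et al. (2026) estimate one parameter privately in the presence of others.

**Robust Statistics and Borrowed Tools.** Our variational problem and its clipped solution are known from robust inference in total variation neighborhoods (Huber, 1968; Hampel et al., 1986; Rieder, 1994). The link between robustness and privacy goes back to Dwork and Lei (2009). Our statistic is a Lipschitz extension in the spirit of Kasiviswanathan et al. (2013). Our lower bound uses coupling (Acharya, Sun and Zhang, 2018), an intermediate distribution as in Canonne et al. (2019), and the Laplace limit of group privacy (Dong, Roth and Su, 2022).

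**Summary.** For bounded means, the order $\sqrt{\log k/n}+1/(n\varepsilon)$ is easily reached by adding noise to the largest sample mean. To our knowledge, the exact constant has not been determined, with or without nuisance parameters.

### 1.2 Contribution

For the model of Section 2.1, we make four contributions.

1. We construct a private lower limit with finite-sample coverage that releases no subgroup-level nuisance estimate (Theorem 1).
2. We prove that it attains the exact minimax constant when $k\to\infty$, $\log k=o(n)$, $n\varepsilon\to\infty$, and the nearly best subgroups approach one interior parameter (Theorems 2 and 3).
3. We compute the constant for Gaussian means and Gaussian regression. There the nearly best subgroups may have different nuisance parameters (Section 4).
4. We show that post-processing $k$ separately privatized summaries costs at least a constant times $\log k/(n\varepsilon)$, when this quantity vanishes and $\varepsilon\le1$ (Theorem 4).

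## 2 Preliminaries

### 2.1 Extrema Parameter and Length

Let $P_\theta$ be a minimal exponential family on $\mathcal X$, with density $\exp(\theta^TT(x)-A(\theta))$ with respect to a base measure. Let $\Theta\subset\mathbb R^d$ be a compact convex subset of the interior of the natural parameter space. The parameter of interest is a real function $\beta(\theta)$, twice continuously differentiable near $\Theta$, with $\nabla\beta\neq0$ on $\Theta$. The remaining $d-1$ directions are nuisance parameters.

The data form an $n\times k$ array with independent, identically distributed rows, where $n\ge2$ and $k\ge3$. The entry $x_{ij}$ has law $P_{\theta_j}$ with $\theta_j\in\Theta$. Dependence within a row is arbitrary. Write $\beta_j=\beta(\theta_j)$ and $\beta_{\max}=\max_j\beta_j$.

Fix $\alpha\in(0,1/2)$ and $\nu\in(0,1/2]$. A lower limit $L$ is *valid* if $P(L\le\beta_{\max})\ge1-\alpha$. Its *length* is the $(1-\nu)$-quantile of $\beta_{\max}-L$. Put
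$$\rho=\log\frac1{4\alpha\nu},\qquad a=\sqrt{\frac{2\log k}{n}},\qquad b=\frac{\rho}{n\varepsilon},\qquad r=a+b .$$
In asymptotic statements the family, $\Theta$, $\beta(\cdot)$, $\alpha$ and $\nu$ are fixed, and
$$k\to\infty,\qquad \log k=o(n),\qquad n\varepsilon\to\infty. \tag{1}$$

### 2.2 Differential Privacy

**Definition 1** (Dwork et al., 2006). A mechanism $M$ is $(\varepsilon,\delta)$-differentially private (DP) if
$$P(M(x)\in S)\le e^\varepsilon P(M(x')\in S)+\delta$$
for all neighboring arrays $x,x'$ and all events $S$. When $\delta=0$ we write $\varepsilon$-DP.

Under *row-level* privacy, neighbors differ in one row, so one person may contribute to every subgroup. Under the weaker *entry-level* privacy, they differ in one entry, which describes disjoint subgroups. Our method has row-level privacy, and our lower bound assumes only entry-level privacy.

We write $\mathrm{Lap}(t)$ for centered Laplace noise of scale $t$. Adding independent $\mathrm{Lap}(S/\varepsilon)$ noise to the coordinates of a statistic with $\ell_1$-sensitivity $S$ is $\varepsilon$-DP.

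### 2.3 Bounded Influence Functions

Let $\Psi(\theta)$ be the set of bounded measurable $\psi$ with $\mathrm{Cov}_\theta(\psi,T)=\nabla\beta(\theta)$. Write $\mathrm{osc}(\psi)=\sup\psi-\inf\psi$, and define
$$\omega_\theta(a,b)=\inf_{\psi\in\Psi(\theta)}\{a\,\mathrm{sd}_\theta(\psi)+b\,\mathrm{osc}(\psi)\}. \tag{2}$$

**Definition 2.** A pair $(v,\Delta)$ is *feasible* for a nonempty set $K\subset\Theta$ if every $\theta\in K$ has some $\psi\in\Psi(\theta)$ with $\mathrm{sd}_\theta(\psi)\le v$ and $\mathrm{osc}(\psi)\le\Delta$. Let $\omega_K(a,b)$ be the infimum of $av+b\Delta$ over feasible pairs. Thus $\omega_{\{\theta\}}=\omega_\theta$.

With $I_\theta=\mathrm{Cov}_\theta(T)$, the efficient standard deviation and the standardized efficient influence function are
$$\sigma_\theta=(\nabla\beta^TI_\theta^{-1}\nabla\beta)^{1/2},\qquad \xi=\nabla\beta^TI_\theta^{-1}(T-E_\theta T)/\sigma_\theta .$$

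**Lemma 1.**

(i) There is a function $g:\mathcal X\to[0,1]^d$ such that $D(\theta,\theta')=\|E_\theta g-E_{\theta'}g\|_\infty$ satisfies $D(\theta,\theta')\asymp|\theta-\theta'|$ on $\Theta$.

(ii) Some pair $(\Delta_0,\Delta_0)$ is feasible for $\Theta$. If $(v,\Delta)$ is feasible for $K$ and $\eta>0$, then $(v+\eta,\Delta+\eta)$ is feasible for the points of $\Theta$ within some positive distance of $K$.

(iii) The function $\omega_K$ is continuous and homogeneous on $[0,\infty)^2$, and $\omega_K(a,b)\asymp a+b$. Moreover $\omega_\theta(1,0)=\sigma_\theta$.

We fix such $g$ and $\Delta_0$, and a constant $C_\beta$ with $|\beta(\theta)-\beta(\theta')|\le C_\beta D(\theta,\theta')$. All proofs are in the Appendix.

## 3 Differentially Private Confidence Limit

The method corrects for selection first and adds noise last. It has three parts.

**Privatized Pilot.** A vanishing fraction of the rows gives a coarse picture of which parts of $\Theta$ contain subgroups, without saying which subgroup lies where. This yields a floor $L_0$ slightly below $\beta_{\max}$, together with suitable influence functions.

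**Profiled Nuisance Parameters.** For each subgroup we minimize a bias-corrected one-step estimate over $\theta$, with a weak penalty on values of $\theta$ that fit the data badly. The penalty adds only $o(1/n)$ to the sensitivity.

**A Single Noisy Release.** Minimizing over $\theta$ and maximizing over $j$ do not increase sensitivity. One Laplace variable therefore protects all $k$ subgroups.

Set
$$h=\min\{\tfrac12,(r+1/\log k)^{1/(d+3)}\},\qquad n_0=\lceil hn\rceil,\qquad n_1=n-n_0,$$
$$\alpha_0=\frac{\alpha}{\log k},\qquad \Lambda=\log\frac{(2d+1)k}{\alpha_0},\qquad \tau=\sqrt{\frac{\Lambda}{2n_1}}.$$
Let $N\subset\Theta$ be an $h$-net for the metric $D$, with $|N|=O(h^{-d})$. Let $\mathbb P_j^0$ and $\mathbb P_j$ denote averages of column $j$ over the first $n_0$ and the last $n_1$ rows. Put
$$D_j^0(\theta)=\|\mathbb P_j^0g-E_\theta g\|_\infty,\qquad D_j(\theta)=\|\mathbb P_jg-E_\theta g\|_\infty .$$

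**Algorithm 1** (Private lower limit for $\beta_{\max}$).

1. For each $\vartheta\in N$, add independent $\mathrm{Lap}(|N|/(n_0\varepsilon))$ noise to $\min_jD_j^0(\vartheta)$. Let $O$ be the set of $\vartheta$ whose noisy value is at most $2h$. If there are none, let $O=N$.

2. Put $L_0=\max_{\vartheta\in O}\beta(\vartheta)-4C_\beta h$ and $\hat K=\{\vartheta\in O:\beta(\vartheta)\ge L_0\}$.

3. Among pairs feasible for $\hat K$ with $\Delta\le\Delta_0h^{-1/4}$, choose $(v,\Delta)$ minimizing $av+b\Delta$ to within $hr$. Choose corresponding functions $\psi_\vartheta$ for $\vartheta\in\hat K$. For any other $\theta$, let $\psi_\theta$ be the function of a $D$-nearest point of $\hat K$. All these choices follow a fixed rule depending only on $\hat K$.

4. With the correction $q_\theta=\mathrm{sd}_\theta(\psi_\theta)\sqrt{2\Lambda/n_1}+\Delta\Lambda/n_1$, compute
$$\ell_j=\inf_{\theta\in\Theta}\Big[\max\{L_0,\ \beta(\theta)+\mathbb P_j\psi_\theta-E_\theta\psi_\theta-q_\theta\}+h^{1/3}(D_j(\theta)-\tau)_+\Big]. \tag{3}$$

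5. Draw $W\sim\mathrm{Lap}(1)$ and put
$$\tilde L=\max_j\ell_j+\frac{\Delta+h^{1/3}}{n_1\varepsilon}\Big(W-\log\frac1{2(\alpha-\alpha_0)}\Big).$$

6. Report $L=\tilde L$ if $\tilde L>L_0$, and $L=\min_\Theta\beta$ otherwise.

Step 6 keeps the limit valid even when the pilot is wrong.

**Theorem 1.** In the model of Section 2.1, for all $n\ge2$, $k\ge3$ and $\varepsilon>0$, Algorithm 1 is row-level $\varepsilon$-DP and satisfies $P(L\le\beta_{\max})\ge1-\alpha$.

## 4 Application

Section 5 shows that (2) is the local minimax length. We first evaluate it by a standard argument from robust statistics. Write $\xi_c=\max\{-c,\min\{\xi,c\}\}$.

**Proposition 1.** Suppose that $\xi$ has a symmetric distribution with unbounded support. Suppose also that each $\xi_c$ is uncorrelated with every linear combination of $T$ that is uncorrelated with $\xi$. Then for $a,b>0$,
$$\omega_\theta(a,b)=\frac{\sigma_\theta\,a}{\|\xi_c\|_2},\qquad\text{where } c \text{ solves }\quad\frac{E(\xi-c)_+}{\|\xi_c\|_2}=\frac ba . \tag{4}$$
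The infimum in (2) is attained by a multiple of $\xi_c$.

The clipping level thus depends on the ratio $b/a=\rho/(\varepsilon\sqrt{2n\log k})$.

### 4.1 Multivariate Gaussian Case

Let the rows be $N(\mu,\Sigma)$ with $\beta_j=\mu_j$. The variances are unknown and the correlations are unrestricted. Then $\sigma_{\theta_j}=\Sigma_{jj}^{1/2}$ and $\xi$ is standard normal. Since $\xi_c$ is odd, it is uncorrelated with $\xi^2$, so Proposition 1 applies. Formula (4) gives the following values.

| Clipping level $c$ | 2 | 1.5 | 1 | 0.5 |
|---|---|---|---|---|
| $b/a$ | 0.009 | 0.033 | 0.116 | 0.460 |
| $\omega_\theta/(\sigma_\theta a)$ | 1.04 | 1.13 | 1.39 | 2.32 |

As $b/a\to\infty$, the best score tends to the sign function and $\omega_\theta\sim\sqrt{2\pi}\,\sigma_\theta b$. The same formula holds when the variance is known. The $k$ unknown variances therefore cost nothing to first order.

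### 4.2 Linear Regression with Nuisance Parameters

Let each entry be a nondegenerate Gaussian vector $(y,z,w)$ of fixed dimension, with unknown mean and covariance. Let $\beta_j$ be the coefficient of the scalar $z$ when $y$ is regressed on $(1,z,w)$ in subgroup $j$. Let $e$ be the regression error and $\tilde z$ the residual of $z$ on $(1,w)$.

The efficient influence function is $e\tilde z/\mathrm{Var}(\tilde z)$. Hence $\sigma_\theta=\mathrm{sd}(e)/\mathrm{sd}(\tilde z)$, and $\xi$ is a product of two independent standard normals. The variables $e,\tilde z,w$ are independent, and $\xi_c$ is odd in each of $e$ and $\tilde z$. It is therefore orthogonal to every monomial of degree at most two in these variables, except $e\tilde z$. So (4) applies, and $\omega_\theta\sim\pi\sigma_\theta b$ as $b/a\to\infty$.

In both applications the law of $\xi$ does not depend on $\theta$. For compact $K$, the optimal pair at a point $\theta_0$ maximizing $\sigma_\theta$ over $K$ is feasible for all of $K$. Hence $\omega_K=\omega_{\theta_0}$.

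## 5 Minimax Theory

For a sequence of laws, say that *the contenders accumulate in* $K$ if
$$\max\{\mathrm{dist}(\theta_j,K):\beta_j\ge\beta_{\max}-t_n\}\to0\quad\text{for every positive sequence } t_n\to0 .$$
This always holds for $K=\Theta$. Without nuisance parameters, it holds for $K=\{\theta_0\}$ whenever $\beta_{\max}\to\beta(\theta_0)$.

**Theorem 2.** Assume (1), and suppose that the contenders accumulate in a compact set $K\subset\Theta$. For every $\eta>0$, Algorithm 1, which does not use $K$, satisfies
$$\liminf P\big(\beta_{\max}-L\le(1+\eta)\,\omega_K(a,b)\big)\ge1-\nu .$$

For the converse, fix an interior point $\theta_0$ of $\Theta$. Let $\mathcal Q(t)$ be the set of laws with independent entries and $\max_j|\theta_j-\theta_0|\le t$. Let $Q_0$ be the member with every $\theta_j=\theta_0$.

**Theorem 3.** Assume (1) and $\delta=o(\varepsilon)$. Let $L$ be any entry-level $(\varepsilon,\delta)$-DP limit with coverage at least $1-\alpha-o(1)$ under $Q_0$. If $t_n\to0$ and $t_n/r\to\infty$, then for every $\eta\in(0,1)$,
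$$\limsup\ \inf_{Q\in\mathcal Q(t_n)}Q\big(\beta_{\max}-L\le(1-\eta)\,\omega_{\theta_0}(a,b)\big)<1-\nu .$$

Thus $\omega_{\theta_0}(a,b)$ is the exact asymptotic minimax length when the contenders accumulate at $\theta_0$. The same holds for any compact $K\ni\theta_0$ with $\omega_K=\omega_{\theta_0}$, as in Section 4. Relaxing privacy to the entry level, or allowing $\delta=o(\varepsilon)$, does not improve the constant.

The lower bound hides the advantage of one subgroup in two steps. A change of Kullback–Leibler size $\log k/n$ is hidden by the other subgroups. A further change of total variation size $\rho/(n\varepsilon)$ is obscured by privacy. By duality, (2) is the largest increase in $\beta$ that these two steps allow.

Since $\omega_\theta(a,b)\ge a\sigma_\theta+b\,\omega_\theta(0,1)$, Lemma 1(iii) gives
$$\omega_\theta(a,b)\sim\sigma_\theta\sqrt{2\log k/n}\quad\Longleftrightarrow\quad\varepsilon\sqrt{n\log k}\to\infty .$$
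More subgroups therefore make privacy relatively cheaper. The opposite happens when noise is added before the maximum is taken.

**Theorem 4.** Suppose that $k\to\infty$, $\varepsilon\le1$ and $b'=\log k/(n\varepsilon)\to0$. Let $Y_j$ be an $\varepsilon$-DP summary of column $j$, with independent randomness for different $j$. Let $L$ be a possibly randomized function of $Y_1,\dots,Y_k$ with coverage at least $1-\alpha-o(1)$ under $Q_0$. If $t_n/b'\to\infty$, then for every $\eta\in(0,1)$,
$$\limsup\ \inf_{Q\in\mathcal Q(t_n)}Q\big(\beta_{\max}-L\le(1-\eta)\,\omega_{\theta_0}(0,b')\big)\le\alpha .$$

This covers the method of Fu et al. (2023) applied to the product family, whatever bias correction follows the noisy sufficient statistics. Under the conditions of Theorem 4, such a method exceeds the optimal length by a diverging factor when $\varepsilon=o(\sqrt{\log k/n})$. The factor is at least of order $\log k$ when $\varepsilon=O(1/\sqrt{n\log k})$.

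## 6 Conclusion

For many subgroups from a fixed exponential family, the local minimax length of a private lower limit is the value of a bounded-influence problem. Nuisance parameters enter only through the usual constraint on influence functions, and the privacy budget need not be divided among subgroups.

The result has limits. It is a worst-case statement, and Algorithm 1 does not shorten when the winner is well separated. We do not obtain the constant for fixed $k$, or for sets with $\omega_K>\max_{\theta\in K}\omega_\theta$. The tuning of Algorithm 1 is chosen for the proof, its remainder terms vanish slowly, and we have not tested it numerically.

## Appendix

Throughout, $C$ denotes a constant depending only on the fixed quantities of Section 2.1.

### A Proofs of Lemma 1 and Proposition 1

All moments of $T$ are bounded on $\Theta$. For bounded $\psi$, differentiation under the integral gives
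$$\nabla E_\theta\psi=\mathrm{Cov}_\theta(\psi,T),\qquad \|\nabla^2E_\theta\psi\|\le C\,\mathrm{osc}(\psi). \tag{5}$$
Applying the first identity to the fixed function $(\psi-E_\theta\psi)^2$ gives
$$\mathrm{Var}_{\theta'}\psi\le\mathrm{Var}_\theta\psi+C\,\mathrm{osc}(\psi)^2|\theta-\theta'|. \tag{6}$$

**Proof of Lemma 1.** (i) Clip each coordinate of $T$ to $[-M,M]$. As $M\to\infty$, the covariance of the clipped vector with $T$ converges to $I_\theta$ uniformly on $\Theta$. The matrices $I_\theta$ are uniformly positive definite.

Fix a large $M$, and let $g$ be the clipped vector rescaled to $[0,1]^d$. The Jacobian $J_\theta=\mathrm{Cov}_\theta(g,T)$ of $E_\theta g$ is bounded and satisfies $u^TJ_\theta u\ge|u|^2/C$. Integrating along the segment from $\theta'$ to $\theta$ gives
$$(\theta-\theta')^T(E_\theta g-E_{\theta'}g)\ge|\theta-\theta'|^2/C,$$
which proves (i).

(ii) Any bounded $\psi$ can be corrected to an influence function:
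$$\psi+e^Tg\in\Psi(\theta)\quad\text{for}\quad e=J_\theta^{-T}\big(\nabla\beta(\theta)-\mathrm{Cov}_\theta(\psi,T)\big). \tag{7}$$
Taking $\psi=0$ gives $\Delta_0$. If $\psi\in\Psi(\theta')$ and $\mathrm{osc}(\psi)\le\Delta$, then (5) gives $|e|\le C(1+\Delta)|\theta-\theta'|$. Together with (6), this proves (ii).

(iii) Every $\psi\in\Psi(\theta)$ has $\mathrm{Cov}_\theta(\psi,\xi)=\sigma_\theta$, so $\mathrm{osc}(\psi)\ge\mathrm{sd}_\theta(\psi)\ge\sigma_\theta$. With (ii), this gives $\omega_K\asymp a+b$. Applying (7) to $\sigma_\theta\xi_c$ and letting $c\to\infty$ gives $\omega_\theta(1,0)=\sigma_\theta$.

Homogeneity is clear. On the closed segment $a+b=1$, the function $\omega_K$ is a finite-valued infimum of affine functions. It is thus concave and upper semicontinuous, hence continuous. ∎

**Proof of Proposition 1.** The ratio in (4) decreases continuously from $\infty$ to $0$, so $c$ exists. For $\psi\in\Psi(\theta)$,
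$$\sigma_\theta=\mathrm{Cov}(\psi,\xi_c)+\mathrm{Cov}(\psi,\xi-\xi_c)\le\mathrm{sd}(\psi)\|\xi_c\|_2+\mathrm{osc}(\psi)E(\xi-c)_+ .$$
By the choice of $c$, the right side equals $\{a\,\mathrm{sd}(\psi)+b\,\mathrm{osc}(\psi)\}\|\xi_c\|_2/a$.

Equality holds for $\psi=\sigma_\theta\xi_c/E(\xi\xi_c)$. For this $\psi$, the difference $\psi-\sigma_\theta\xi$ is uncorrelated with $\xi$, and then by hypothesis with all of $T$. Hence $\psi\in\Psi(\theta)$. ∎

### B Proof of Theorem 1

**Privacy.** Changing a pilot row changes each $\min_jD_j^0(\vartheta)$ by at most $1/n_0$. So Step 1 is $\varepsilon$-DP, and later steps use the pilot rows only through its output.

Changing any other row leaves the law of the pilot output unchanged. Given that output, the bracket in (3) changes by at most $(\Delta+h^{1/3})/n_1$ for every $j$ and $\theta$. The same bound holds for $\max_j\ell_j$, so Step 5 is $\varepsilon$-DP.

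**Coverage.** Condition on the pilot output, which is independent of the last $n_1$ rows. The inequalities of Bernstein and Hoeffding give
$$P\big(\mathbb P_j\psi_{\theta_j}-E_{\theta_j}\psi_{\theta_j}>q_{\theta_j}\big)\le e^{-\Lambda},\qquad P\big(D_j(\theta_j)>\tau\big)\le2de^{-\Lambda}.$$
With probability at least $1-\alpha_0$, none of these events occurs for any $j$. Taking $\theta=\theta_j$ in (3) then gives $\ell_j\le\max\{L_0,\beta_j\}$.

Also $W\le\log\frac1{2(\alpha-\alpha_0)}$ with probability $1-(\alpha-\alpha_0)$. Hence $\tilde L\le\max\{L_0,\beta_{\max}\}$ with probability at least $1-\alpha$. On this event, Step 6 reports a value at most $\beta_{\max}$. ∎

### C Proof of Theorem 2

For large $n$ we have $r+1/\log k=h^{d+3}\to0$. Also $n_1\sim n$, $\Lambda\sim\log k$ and $\tau=O(a)$. Let $j^*$ be a best subgroup and put $\theta^*=\theta_{j^*}$. It suffices to argue along subsequences on which $(a,b)/r$ converges to some $(a_*,b_*)$.

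**Step 1: the pilot.** Hoeffding's inequality gives $\max_jD_j^0(\theta_j)=O_P(r/\sqrt h)=o_P(h)$. The pilot noises have scale $O(rh^{-d-1})=O(h^2)$, so their largest absolute value is $O_P(h^2\log(1/h))$. We work on the event that both maxima are at most $h/2$. Its probability tends to one.

On this event, $O$ contains every net point within $D$-distance $h$ of some $\theta_j$. Conversely, each point of $O$ is within $3h$ of some $\theta_j$. Therefore
$$C_\beta h\le\beta_{\max}-L_0\le5C_\beta h, \tag{8}$$
and $\hat K$ contains a point within $h$ of $\theta^*$.

Each point of $\hat K$ is within $3h$ of some $\theta_j$ with $\beta_j\ge\beta_{\max}-8C_\beta h$. So $\hat K$ lies within distance $o(1)$ of $K$.

Fix $\eta'>0$ and a pair $(v',\Delta')$, feasible for $K$, with $a_*v'+b_*\Delta'\le\omega_K(a_*,b_*)+\eta'$. By Lemma 1(ii), the pair $(v'+\eta',\Delta'+\eta')$ is eventually a candidate in Step 3 of the algorithm. Since $\eta'$ is arbitrary and $\omega_K$ is continuous,
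$$av+b\Delta\le\omega_K(a,b)+o(r)=O(r). \tag{9}$$

**Step 2: the best subgroup.** With probability tending to one, $D_{j^*}(\theta^*)\le\tau$. Hoeffding's inequality, conditional on the pilot, gives
$$\zeta:=\max_{\vartheta\in\hat K}|\mathbb P_{j^*}\psi_\vartheta-E_{\theta^*}\psi_\vartheta|=O_P\big(h^{-1/4}\sqrt{\log(1/h)/n}\big)=o_P(a).$$
The last equality uses $h\ge(\log k)^{-1/(d+3)}$.

Fix $\theta$ and put $s=D(\theta,\theta^*)$. For $j=j^*$, the penalty in (3) is at least $h^{1/3}(s-2\tau)$. If $s\ge2\tau+5C_\beta h^{2/3}$, then (8) shows that the bracket is at least $\beta_{\max}$.

Otherwise $s=O(h^{2/3})$. Then $\psi_\theta=\psi_\vartheta$ for some $\vartheta\in\hat K$ within $O(h^{2/3})$ of both $\theta$ and $\theta^*$. Consider
$$\chi(\theta')=\beta(\theta')-E_{\theta'}\psi_\vartheta .$$
By (5), its gradient vanishes at $\vartheta$ and its Hessian is $O(h^{-1/4})$. For large $n$, it follows that
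$$|\chi(\theta)-\chi(\theta^*)|\le Ch^{5/12}s\le h^{1/3}s .$$
By (6), $\mathrm{Var}_\theta\psi_\vartheta\le v^2+Ch^{1/6}$. Also $\Delta\Lambda/n_1=O(h^{-1/4}a^2)=o(a)$. With (9), these give $q_\theta\le av+o(r)$. The bracket is therefore at least
$$\chi(\theta)+\mathbb P_{j^*}\psi_\vartheta-q_\theta+h^{1/3}(s-2\tau)\ \ge\ \beta_{\max}-\zeta-av-o(r).$$
These bounds are uniform in $\theta$, so $\ell_{j^*}\ge\beta_{\max}-av-o_P(r)$.

**Step 3: the noise.** With probability $1-\nu$ we have $-W\le\log\frac1{2\nu}$. In that case,
$$\beta_{\max}-\tilde L\le av+\frac{\Delta+h^{1/3}}{n_1\varepsilon}(\rho+o(1))+o_P(r)\le\omega_K(a,b)+o_P(r).$$
The right side is $o_P(h)$. By (8), outside a further event of vanishing probability, $\tilde L>L_0$ and so $L=\tilde L$. Since $\omega_K\asymp r$, the theorem follows. ∎

### D Three Lemmas for the Lower Bounds

In Lemma 2, expectations and norms refer to $P_{\theta_0}$. We write $S=T-ET$, $\nabla\beta=\nabla\beta(\theta_0)$ and $\omega=\omega_{\theta_0}$.

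**Lemma 2** (Duality). Let $a_*,b_*\ge0$ with $a_*+b_*=1$, and let $\lambda\in(0,1)$. There are $u\in\mathbb R^d$ and a mean-zero function $\phi$ such that
$$u^T\nabla\beta\ge\lambda^2\omega(a_*,b_*),\qquad\|\phi\|_2\le\lambda a_*,\qquad\tfrac12\|u^TS-\phi\|_1\le\lambda b_* .$$
If $b_*>0$, then $\phi$ can be taken bounded.

*Proof.* If $b_*=0$, take $u=\lambda I_{\theta_0}^{-1}\nabla\beta/\sigma_{\theta_0}$ and $\phi=u^TS$.

Suppose that $b_*>0$. In the space $L_0^1$ of integrable mean-zero functions, let
$$\mathcal C=\{\phi+f:\ \phi,f\in L_0^1,\ \phi\text{ bounded},\ \|\phi\|_2\le a_*,\ \|f\|_1\le2b_*\}.$$
This is a bounded, convex, symmetric neighborhood of zero. Its gauge is therefore a norm equivalent to $\|\cdot\|_1$. By minimality, the functional $u^TS\mapsto u^T\nabla\beta$ is well defined. Its norm for this gauge is
$$\omega'=\sup\{u^T\nabla\beta:u^TS\in\mathcal C\}.$$

By the Hahn–Banach theorem, it extends to $L_0^1$ with the same norm. The extension has the form $f\mapsto E\psi f$ with $\psi$ essentially bounded, and we clip $\psi$ between its essential infimum and supremum. Then $\psi\in\Psi(\theta_0)$, and
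$$\omega'=\sup_{f\in\mathcal C}E\psi f=a_*\mathrm{sd}(\psi)+b_*\mathrm{osc}(\psi)\ge\omega(a_*,b_*).$$
Choose $u^TS\in\mathcal C$ with $u^T\nabla\beta\ge\lambda\omega'$, and multiply $u$ and its decomposition by $\lambda$. ∎

Every member of $\Psi(\theta_0)$ defines an extension of the same functional, whose norm is at least $\omega'$. So for $b_*>0$ the function $\psi$ above attains the infimum in (2).

**Lemma 3** (Selection). Let $\mu_j'\ll\mu_j$ be probability measures with densities $Z_j=d\mu_j'/d\mu_j$. Let $\bar\mu$ be obtained from $\mu=\bigotimes_{j\le k}\mu_j$ by replacing a uniformly chosen factor $\mu_j$ with $\mu_j'$. For every $M>0$,
$$\mathrm{TV}(\bar\mu,\mu)\le\tfrac12\sqrt{M/k}+\max_j\mu_j'(Z_j>M).$$

*Proof.* We have $2\,\mathrm{TV}=E_\mu|k^{-1}\sum_j(Z_j-1)|$. Split $Z_j$ according to whether $Z_j\le M$, and center both parts. The lower parts are independent with variances at most $M$, so they contribute at most $\sqrt{M/k}$. The upper parts contribute at most $2\max_j\mu_j'(Z_j>M)$. ∎

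Let $F$ be the distribution function of $\mathrm{Lap}(1)$. For $t\ge0$, put $\Gamma_t(p)=F(F^{-1}(p)+t)$. This function is continuous and increasing in $p$. It is concave in $p$ because the Laplace density is log-concave. Note that $\Gamma_\rho(\alpha)=1-\nu$.

**Lemma 4** (Privacy). Let $\pi(x)$ be the probability of a fixed event under an entry-level $(\varepsilon,\delta)$-DP mechanism. Put
$$\gamma=\frac{\delta}{e^\varepsilon-1}+\frac1n,\qquad\tilde\pi=\frac{\pi+\gamma}{1+2\gamma}.$$
If $x$ and $x'$ differ in $H$ entries, then $\tilde\pi(x')\le\Gamma_{(e^\varepsilon-1)H}(\tilde\pi(x))$.

*Proof.* Let $p\le p'$ be the values of $\tilde\pi$ at two neighbors. The choice of $\gamma$ gives $p'\le e^\varepsilon p$ and $1-p\le e^\varepsilon(1-p')$. Hence $p'-p\le(e^\varepsilon-1)\min\{p,1-p'\}$, and
$$F^{-1}(p')-F^{-1}(p)=\int_p^{p'}\frac{dt}{\min\{t,1-t\}}\le e^\varepsilon-1 .$$
Sum this bound along a path of $H$ neighbors. ∎

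### E Proofs of Theorems 3 and 4

In both proofs, fix $0<\lambda<\lambda'<\lambda''<1$ with $\lambda^2>1-\eta$. Given a point $\theta_1$, let $Q_j$ be the law with independent entries, parameter $\theta_1$ in column $j$, and parameter $\theta_0$ elsewhere.

**Proof of Theorem 3.** We show that the limit superior is at most $\Gamma_{\lambda'\rho}(\alpha)$, which is less than $1-\nu$. It suffices to consider a subsequence with $(a,b)/r\to(a_*,b_*)$.

Take $u,\phi$ from Lemma 2 and put $\theta_1=\theta_0+ru$. For large $n$, each $Q_j$ belongs to $\mathcal Q(t_n)$, and
$$\beta(\theta_1)-\beta(\theta_0)>(1-\eta)\,\omega(a,b).$$
Under $Q_j$, the event in the theorem therefore implies $L>\beta(\theta_0)$. Put $\pi(x)=P(L>\beta(\theta_0)\mid x)$.

Define an intermediate law $R$ by $dR/dP_{\theta_0}\propto e^{r\phi}$. Draw $J$ uniformly from $\{1,\dots,k\}$. Given $J$, let $X$ have independent entries, with law $R$ in column $J$ and $P_{\theta_0}$ elsewhere.

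*Selection step.* If $a_*=0$, then $\phi=0$ and $X\sim Q_0$. Otherwise, expand the cumulant generating function of $\phi$ at zero. Under $R^n$, the log-likelihood ratio of $R^n$ to $P_{\theta_0}^n$ has variance $O(\log k)$ and mean
$$(1+o(1))\,nr^2\|\phi\|_2^2/2\le(\lambda^2+o(1))\log k .$$
By Chebyshev's inequality, it exceeds $\lambda\log k$ with vanishing probability. Lemma 3 with $M=k^\lambda$ shows that the law of $X$ is within $o(1)$ of $Q_0$ in total variation. In both cases, $E\pi(X)\le\alpha+o(1)$.

*Privacy step.* Replace column $J$ by a sample from $P_{\theta_1}$, using a maximal coupling for each entry. Call the new array $X'$. The number $H$ of changed entries is binomial with parameters $n$ and $\mathrm{TV}(R,P_{\theta_1})$.

If $b_*=0$, then $R=P_{\theta_1}$ and $H=0$.

If $b_*>0$, then $\varepsilon=O(1/\sqrt{n\log k})\to0$. The densities of $R$ and $P_{\theta_1}$ relative to $P_{\theta_0}$ are $1+r\phi$ and $1+ru^TS$, up to $o(r)$ in $L^1$. Thus $\mathrm{TV}(R,P_{\theta_1})\le(\lambda+o(1))b$. It follows that $(e^\varepsilon-1)H$ has mean at most $\lambda\rho+o(1)$ and variance $O(\varepsilon)$.

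In both cases, $(e^\varepsilon-1)H\le\lambda'\rho$ with probability tending to one. Since $|\tilde\pi-\pi|\le\gamma\to0$, Lemma 4 and Jensen's inequality give
$$\min_jQ_j\big(L>\beta(\theta_0)\big)\le E\pi(X')\le\Gamma_{\lambda'\rho}\big(E\tilde\pi(X)\big)+o(1)\le\Gamma_{\lambda'\rho}(\alpha)+o(1).\qquad∎$$

**Proof of Theorem 4.** Apply Lemma 2 with $(a_*,b_*)=(0,1)$, and put $\theta_1=\theta_0+b'u$. For large $n$, each $Q_j$ belongs to $\mathcal Q(t_n)$, and
$$\beta(\theta_1)-\beta(\theta_0)>(1-\eta)\,\omega(0,b'),\qquad\mathrm{TV}(P_{\theta_0},P_{\theta_1})\le(\lambda+o(1))b' .$$

Couple samples of size $n$ from these two laws maximally, entry by entry, and let $H$ count the differences. Then $\varepsilon H$ has mean at most $(\lambda+o(1))\log k$ and variance $O(\log k)$. So $\varepsilon H\le\lambda'\log k$ with probability tending to one.

Let $\mu_j$ and $\mu_j'$ be the laws of $Y_j$ when column $j$ has parameter $\theta_0$ and $\theta_1$, respectively. They are mutually absolutely continuous. Group privacy gives
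$$\mu_j'(A)\le k^{\lambda'}\mu_j(A)+o(1),$$
uniformly in $j$ and in the event $A$.

For $A=\{d\mu_j'/d\mu_j>k^{\lambda''}\}$, Markov's inequality gives $\mu_j(A)\le k^{-\lambda''}$. Hence $\mu_j'(A)\to0$ uniformly in $j$. Lemma 3 with $M=k^{\lambda''}$ now gives
$$\frac1k\sum_jQ_j\big(L>\beta(\theta_0)\big)\le Q_0\big(L>\beta(\theta_0)\big)+o(1)\le\alpha+o(1).$$
Under each $Q_j$, the event in the theorem implies $L>\beta(\theta_0)$, which completes the proof. ∎

## References

- Acharya, J., Sun, Z. and Zhang, H. (2018). Differentially private testing of identity and closeness of discrete distributions. *NeurIPS*.
- Asi, H., Duchi, J. C. and Talwar, K. (2025). On privately estimating a single parameter. arXiv:2503.17252.
- Awan, J. and Slavković, A. (2018). Differentially private uniformly most powerful tests for binomial data. *NeurIPS*.
- Azize, A., Wu, Y., Honda, J., Orabona, F., Ito, S. and Basu, D. (2025). Optimal regret of Bernoulli bandits under global differential privacy. Preprint.
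- Brown, G., Linder, E., Majid, M. and Singhal, V. (2026). Privately estimating monotone statistics in polynomial time. arXiv:2605.27912.
- Canonne, C., Kamath, G., McMillan, A., Smith, A. and Ullman, J. (2019). The structure of optimal private tests for simple hypotheses. *STOC*.
- Chen, Y.-W., Pasupathy, R. and Awan, J. (2026). Near-optimal private tests for simple and MLR hypotheses. arXiv:2601.21959.
- Dong, J., Roth, A. and Su, W. J. (2022). Gaussian differential privacy. *J. R. Stat. Soc. B* 84.
- Dwork, C. and Lei, J. (2009). Differential privacy and robust statistics. *STOC*.
- Dwork, C., McSherry, F., Nissim, K. and Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. *TCC*.
- Ferrando, C., Wang, S. and Sheldon, D. (2022). Parametric bootstrap for differentially private confidence intervals. *AISTATS*.
- Fu, X., Xiang, Y. and Guo, X. (2023). Differentially private confidence interval for extrema of parameters. arXiv:2303.02892.
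- Guo, X. and He, X. (2021). Inference on selected subgroups in clinical trials. *J. Amer. Statist. Assoc.* 116.
- Hampel, F., Ronchetti, E., Rousseeuw, P. and Stahel, W. (1986). *Robust Statistics: The Approach Based on Influence Functions*. Wiley.
- Huber, P. J. (1968). Robust confidence limits. *Z. Wahrsch. Verw. Gebiete* 10.
- Hung, E. K. H. (2026). Minimax signal detection in regression under differential privacy. arXiv:2611.04064.
- Ingster, Yu. and Suslina, I. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.
- Jourdan, M. and Azize, A. (2025). Optimal best arm identification under differential privacy. arXiv:2510.17348.
- Karwa, V. and Vadhan, S. (2018). Finite sample differentially private confidence intervals. *ITCS*.
- Kasiviswanathan, S., Nissim, K., Raskhodnikova, S. and Smith, A. (2013). Analyzing graphs with node differential privacy. *TCC*.
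- McMillan, A., Smith, A. and Ullman, J. (2022). Instance-optimal differentially private estimation. arXiv:2210.15819.
- Rieder, H. (1994). *Robust Asymptotic Statistics*. Springer.
- Smith, A. (2011). Privacy-preserving statistical estimation with optimal convergence rates. *STOC*.
- Zrnic, T. and Fithian, W. (2024). A flexible defense against the winner's curse. Preprint.
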